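# Hidden Hierarchy in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy over actions can greatly reduce the regret of a contextual bandit, but the algorithms that exploit it are given the tree. We ask how much of the reduction remains when the tree is hidden. For $K$ actions, $n$ rounds, and $d$-dimensional Gaussian contexts, we show that the cost is an additive term $\Psi=\sqrt{nK}\min\{d,n/K\}^{1/4}$, up to logarithmic factors. We propose a polynomial-time algorithm, ShareUCB, that knows neither the tree nor the priors, and bound its regret in every Gaussian hierarchy. In regular hierarchies, it matches the Bayes-optimal agent that knows the tree, up to logarithmic factors and $\Psi$. We also prove that $\Psi$ is unavoidable, even with two categories of actions. Thus, for $n\ge dK$, an agent can discover savings of up to a factor $d^{1/4}$ over the unstructured rate $\sqrt{ndK}$, and in the worst case no more.

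## 1 Introduction

In a *contextual linear bandit*, each of $K$ actions has an unknown parameter in $\mathbb R^d$. An agent repeatedly sees a context, takes an action, and receives a noisy linear reward. Learning the actions separately means learning $dK$ numbers, which leads to a regret of order $\sqrt{ndK}$ in $n$ rounds.

Hong et al. (2022) reduce this cost with a *deep hierarchy*. The actions are the leaves of a tree, and the parameter of each node is a Gaussian perturbation of that of its parent. Their algorithm HierTS takes the tree and its covariances as input. In their image experiment, the covariances are fitted to labeled data and the tree comes with the dataset. In other applications there may be no taxonomy, or the available one may have little to do with the rewards.

*Does the agent need to be told the hierarchy?* With rich contexts, similar actions should give themselves away by responding similarly. However, the obvious ways to use this fail. Estimating all parameters and then clustering them incurs the cost that we want to avoid. Keeping a random subset of actions loses small categories. Comparing actions under uniform exploration can cost constant regret per sample, however fine the comparison is.

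This paper has three results. First, ShareUCB adapts to the similarities among actions at all scales, at an additive cost of $\Psi$ (Theorem 6). The bound holds for every fixed set of bounded parameters, with no separation or balance condition. Second, in regular hierarchies, the other term in the regret is that of the best agent that knows the tree (Theorem 8). Third, no agent can avoid $\Psi$, even if it knows the whole hierarchy except for the label of one action (Theorem 9).

The exponent $1/4$ has a simple source. Learning an action to accuracy $\epsilon$ takes about $d/\epsilon^2$ samples. Checking whether it resembles an action that was already learned takes about $\sqrt d/\epsilon^2$. Few actions have to be learned, but all have to be checked.

## 2 Setting

We write $P_W$ for the orthogonal projection on a subspace $W$ and $\|z\|_G^2=z^\top Gz$. The letters $c,C$ denote positive universal constants that may change between lines. We assume $n\ge K\ge2$ and set
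$$L=\lceil C_0\log(nKd)\rceil,\qquad \Psi=\sqrt{nK}\,\min\{d,n/K\}^{1/4},$$
where $C_0$ is a sufficiently large universal constant. The notation $\tilde O$ hides fixed powers of $L$. *High probability* means probability at least $1-(nKd)^{-10}$.

In round $t$, the agent observes $X_t\sim\mathcal N(0,I_d)$, takes an action $A_t\in\mathcal A$, and observes
$$Y_t=X_t^\top\theta_{A_t}+\xi_t,\qquad \xi_t\sim\mathcal N(0,1).$$
The contexts and noises are independent of each other and of the parameters $\Theta$. A known context covariance and noise variance reduce to this case by a change of variables. The regret is
$$\mathcal R(n;\Theta)=\mathbb E\Big[\sum_{t=1}^n\max_{a}X_t^\top(\theta_a-\theta_{A_t})\Big].$$

A *Gaussian hierarchy* (Hong et al., 2022) is a tree $\mathcal T$ with root $1$ and leaves $\mathcal A$, together with the prior
$$\theta_1\sim\mathcal N(\mu_1,\Sigma_{0,1}),\qquad \theta_i\mid\theta_{\mathsf{pa}(i)}\sim\mathcal N(\theta_{\mathsf{pa}(i)},\Sigma_{0,i}),$$
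where $\mathsf{pa}(i)$ is the parent of node $i$. We call $\theta_i-\theta_{\mathsf{pa}(i)}$ the *increment* of $i$. We assume $\mathbb E\|\theta_a\|^2\le1$ for all actions. The hierarchy is *isotropic* if each $\Sigma_{0,i}$ is a nonnegative multiple of $I_d$. The Bayes regret is $\mathcal{BR}(n)=\mathbb E\,\mathcal R(n;\Theta)$.

An *informed* agent knows the tree and the priors. We denote the smallest Bayes regret of such an agent by $\mathcal{BR}_*(n)$. A *blind* agent knows only $n$, $K$, $d$, and the laws of the contexts and noise.

## 3 Algorithm

ShareUCB never builds a tree. It refines each action through the scales $1,1/2,1/4,\dots$ and keeps a *library* of parameter estimates. At each scale, an action is first tested against the library. It is learned from scratch only if the test rejects.

Two difficulties arise. An action is taken only in contexts where it looks good, and these may be nearly orthogonal to the direction in which it differs from a library entry. In addition, many similar actions could all fail their tests before any of them has been learned. We handle the first difficulty by setting aside a few directions, and the second by a small change in the exploration bonus.

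### 3.1 Models and Upper Confidence Bounds

A *model* is an affine subspace $\phi+W$ with $\dim W\le L$ and $\|\phi\|\le2$. Each action has a scale $\epsilon_a$ and a model $\phi_a+W_a$, which is meant to be within distance $\epsilon_a$ of $\theta_a$. It also has a *mode*: idle, test, or fit.

The component of $\theta_a-\phi_a$ in $W_a$ is learned by ridge regression, with statistics $G_a$ and $F_a$. For a context $x$, let $z=P_{W_a}x$ and define the prediction, width, and index
$$\hat y_a(x)=x^\top\phi_a+z^\top G_a^{-1}F_a,\qquad \omega_a(x)=\max\{\epsilon_a,\|z\|_{G_a^{-1}}\},$$
$$U_a(x)=\hat y_a(x)+\beta_aL^2\omega_a(x).$$
Here $\beta_a=2$ if $a$ is idle and $\beta_a=5$ otherwise. The larger bonus makes similar actions wait until $a$ has finished its scale.

Let $\omega_t=\omega_{A_t}(X_t)$. Round $t$ is *wide* if $\omega_t>\epsilon_{A_t}$ and *narrow* otherwise.

### 3.2 Testing and Fitting

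Tests and fits use *batches*. A batch is opened at the end of a round and receives the later narrow rounds of its action until it is full. Its rewards are not read before then. At scale $\epsilon$, the batch sizes are
$$N_{\rm test}=\big\lceil L^4\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-4}\}\big\rceil,\qquad N_{\rm fit}=\big\lceil L^5d\,\epsilon^{-2}\big\rceil .$$

Fix a batch. Let $f_t(x)\in\{0,1\}$ indicate that context $x$ would join it if presented in round $t$. The agent knows this function at the start of the round. Define
$$\bar V=\sum_t\mathbb E_{X\sim\mathcal N(0,I_d)}\big[f_t(X)XX^\top\big].$$
The agent estimates each summand from $(ndL)^2$ simulated contexts and obtains $\hat V$. The *thin subspace* $W$ of the batch is spanned by the eigenvectors of the $\min\{L,d\}$ smallest eigenvalues of $\hat V$.

Let $\mathbf X\in\mathbb R^{N\times d}$ and $\mathbf Y\in\mathbb R^N$ be the data in a full batch, and let $\Pi$ project on the column space of $\mathbf X$.

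- A **test** minimizes $T(\phi)=\|\Pi(\mathbf Y-\mathbf X\phi)\|^2-\operatorname{rank}\mathbf X$ over all $\phi$ with $\|\phi\|\le2$ that lie in some model in its copy of the library. If the minimum is at most $N\epsilon^2/200$, it accepts and returns $\phi+W$. Otherwise, or if there is no candidate, it rejects.
- A **fit** minimizes $\|\mathbf Y-\mathbf X\phi\|$ over $\|\phi\|\le1$ and returns $\phi+W$.

To *promote* an action is to replace its model by the returned one, halve its scale, reset $G_a=I_d$ and $F_a=0$, and make it idle.

**Algorithm 1: ShareUCB.** The library is initially empty. Each action starts idle, with $\epsilon_a=1$, model $\{0\}$, $G_a=I_d$, and $F_a=0$. In round $t$:

1. Take the action $a=A_t$ that maximizes $U_a(X_t)$, breaking ties in a fixed order.
2. If the round is wide, add $zz^\top$ to $G_a$ and $z(Y_t-X_t^\top\phi_a)$ to $F_a$, where $z=P_{W_a}X_t$.
3. If the round is narrow and $a$ was idle, discard the observation, switch $a$ to test mode, copy the library, and open a test batch.
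4. If the round is narrow and $a$ was not idle, add $(X_t,Y_t)$ to its batch. If this fills the batch, run the test or fit.
   - If the test accepts, promote $a$.
   - If the test rejects, switch $a$ to fit mode and open a fit batch.
   - After a fit, add the returned model to the library and promote $a$.

The algorithm uses only simulation, eigendecompositions, and least squares over balls, so it runs in polynomial time.

## 4 Analysis

We first fix arbitrary parameters with $\|\theta_a\|\le1$, and then turn to hierarchies. The proofs are in the appendices.

### 4.1 Key Steps in the Analysis

However the agent selects its contexts, the selection can hide only a few directions.

**Lemma 1.** *Let $f:\mathbb R^d\to[0,n]$ be measurable, $X\sim\mathcal N(0,I_d)$, and $\bar N=\mathbb Ef(X)\ge1$. Then $\mathbb E[f(X)XX^\top]$ has fewer than $L$ eigenvalues below $\bar N/4$.*

Therefore, a vector that is small on a batch is close to its thin subspace. This remains useful when the batch has fewer than $d$ samples.

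**Lemma 2.** *Fix a batch and $D\ge1$. Let $E$ be a subspace of dimension at most $D$, determined by $\Theta$ and the history when the batch opens. Except with probability $e^{-L/8}$, if the batch fills up, then*
$$\frac N{16}\operatorname{dist}(w,W)^2\le\|\mathbf Xw\|^2+CDL^2\qquad\text{for all }w\in E\text{ with }\|w\|\le3 .$$

This gives guarantees for the two subroutines.

**Lemma 3.** *With high probability, for every action $a$ and scale $\epsilon$:*

*(a) A fit returns a model within distance $\epsilon/L$ of $\theta_a$.*

*(b) An accepting test returns a model within distance $\epsilon/2$ of $\theta_a$.*

*(c) A test accepts if its copy of the library contains a model within distance $2\epsilon/L$ of $\theta_a$.*

In particular, the model of action $a$ is always within $\epsilon_a$ of $\theta_a$. So the widths are valid.

**Lemma 4.** *With high probability, $|\hat y_a(X_t)-X_t^\top\theta_a|\le L^2\omega_a(X_t)$ for all $a$ and $t$, and $\sum_{t\text{ wide}}\omega_t^2\le6KL^4$.*

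Finally, the expensive subroutine is never run on two similar actions.

**Lemma 5.** *With high probability, any two actions $a,b$ that enter fit mode at the same scale $\epsilon$ satisfy $\|\theta_a-\theta_b\|>\epsilon/L$.*

### 4.2 Regret Bound

For a pseudometric $\rho$ on $\mathcal A$, let $M_\rho(\epsilon)$ be the largest number of actions with pairwise distances above $\epsilon$. Our complexity term is
$$\Gamma(\rho)=\sup_{\epsilon>0}\min\{n\epsilon,\ dM_\rho(\epsilon)/\epsilon\}.$$
If the actions split into $m$ groups of diameter at most $\delta$, then $\Gamma(\rho)\le n\delta+\sqrt{ndm}$. This is the usual bound for an agent that is told the groups and keeps one action from each.

**Theorem 6.** *Let $\|\theta_a\|\le1$ for all $a$ and $\rho_\Theta(a,b)=\|\theta_a-\theta_b\|$. Then the regret of ShareUCB satisfies*
$$\mathcal R(n;\Theta)\le CL^7\big(\Gamma(\rho_\Theta)+\Psi\big).$$

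In a Gaussian hierarchy, $\max_a\|\theta_a\|\le B=2\sqrt L$ with high probability. In all Bayes regret bounds, we therefore give ShareUCB the reward $Y_t/B$ plus independent Gaussian noise of variance $1-B^{-2}$. It then faces the parameters $\theta_a/B$.

Let $\rho_{\mathcal T}(a,b)^2=\mathbb E\|\theta_a-\theta_b\|^2$, which is the sum of $\operatorname{tr}\Sigma_{0,i}$ over the edges between $a$ and $b$. Let $\gamma_n$ be the *information gain*, the largest mutual information between $\Theta$ and the rewards of $n$ fixed context-action pairs with $\|x\|^2\le d$.

**Corollary 7.** *In every Gaussian hierarchy, ShareUCB has $\mathcal{BR}(n)=\tilde O(\Gamma(\rho_{\mathcal T})+\Psi)$. If the hierarchy is isotropic, then*
$$\mathcal{BR}(n)=\tilde O\big(\sqrt{n(\gamma_n+d)}+\Psi\big).$$

The standard guarantee for Thompson sampling with the correct prior, and thus for HierTS, is $\tilde O(\sqrt{n\gamma_n})$ (Russo and Van Roy, 2014). A blind agent attains it after paying $\Psi$ and the cost of learning one vector.

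Theorem 6 needs some condition on the contexts. If they cycle through the vectors $\sqrt d\,e_j$, then the problem splits into $d$ separate $K$-armed bandits. Hiding one good action in each creates at most $d+1$ distinct parameters. Nevertheless, for $n\ge dK$, the standard lower bound gives regret $\Omega(\sqrt{ndK})$ (Lattimore and Szepesvári, 2020, Chapter 15).

### 4.3 Comparison to the Best Informed Agent

Corollary 7 compares two upper bounds. For symmetric trees, we can compare to $\mathcal{BR}_*(n)$ itself.

We call an isotropic hierarchy *regular* if it has the following form. For each $k=1,\dots,h$, all nodes at depth $k-1$ have the same number $b_k\ge2$ of children, whose covariances are $(s_k^2/d)I_d$ with $s_k>0$. Each node at depth $h$ is a *category*, with any positive number of actions that share its parameter. One action per category gives the balanced trees of Hong et al. (2022). Define
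$$K_k=b_1\cdots b_k,\qquad r_k^2=\sum_{j=k}^hs_j^2,\qquad \Lambda=\max_{1\le k\le h}\min\{nr_k,\ dK_k/r_k\}.$$

**Theorem 8.** *Consider a regular hierarchy. If $d\ge L^4$, then*

*(a) ShareUCB has $\mathcal{BR}(n)=\tilde O(\Lambda+\Psi)$, and*

*(b) $\mathcal{BR}_*(n)\ge c\Lambda/L^3$.*

*In every dimension, ShareUCB satisfies*
$$\mathcal{BR}(n)=\tilde O\big(\mathcal{BR}_*(n)+\Psi\big).$$

### 4.4 Lower Bound

**Theorem 9.** *For any $d$ and $n\ge K\ge100$, there is a regular hierarchy with two categories and $\mathcal{BR}_*(n)=\tilde O(\sqrt{nd})$ that has the following property. If the actions are labeled by a uniformly random permutation, then any agent that knows everything except for the permutation has*
$$\mathcal{BR}(n)\ge c\,\Psi/\sqrt L .$$

So the additive term in Theorems 6 and 8 is tight up to logarithmic factors whenever it dominates $\sqrt{nd}$, the worst-case regret with only two actions.

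### 4.5 When the Hierarchy Can Be Learned for Free

**Problem 1.** Consider all hierarchies with at most $m\ge2$ distinct action parameters, where $K\ge\max\{m,100\}$ and $n\ge dK$. The optimal worst-case Bayes regret of a blind agent is
$$\tilde\Theta\Big(\sqrt{n\big(dm+K\sqrt d\big)}\Big).$$
The upper bound is Corollary 7. The lower bound combines Theorem 9 with Theorem 8(b) for $h=1$, $b_1=m$, and $s_1^2=dm/n$. When $d<L^4$, Theorem 9 suffices. Hence the categories can be learned for free when their average size $K/m$ is at most $\sqrt d$. Making them larger lowers the informed rate $\sqrt{ndm}$ but not the blind one.

**Problem 2.** Fix $b$ and take a $b$-ary tree with $s_k^2=2^{-k}$. This is a contextual version of the example where Hong et al. (2022) obtain polynomial savings. At horizon $n=d(2b)^k$, with $1\le k\le h$, the term $\Lambda$ is of order $\sqrt{ndb^k}$. ShareUCB is therefore Bayes-optimal up to logarithmic factors once $b^k\ge K/\sqrt d$.

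## 5 Related Work

Hong et al. (2022) introduced the hierarchy that we study. Mixed-effect models (Aouali et al., 2023) and tree-structured losses (Eldowa et al., 2026) also take the structure as input. Meta-Thompson sampling (Kveton et al., 2021) learns a prior from a sequence of tasks, whereas we have a single task.

The closest problem is that of Wanigasekara and Yu (2019), who learn an unknown similarity among actions with nonparametric rewards. We work with linear rewards, determine how the cost depends on the dimension, and compare to the Bayes-optimal informed agent. Another line of work clusters users or contexts (Gentile et al., 2014; Pal et al., 2023; Lee et al., 2023). There the environment decides which of the clustered objects is observed. Here the agent decides, and has to search for the unusual ones. We are not aware of an earlier regret bound with our dependence on $K$ and $d$. Counting parameters does not predict it, since the parameter matrix in Theorem 9 has rank at most two.

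The testing rate behind $\Psi$ is classical (Ingster et al., 2010), and our statistic $T$ is of the kind used for adaptive confidence balls (Baraud, 2004). Kong and Valiant (2018) estimate explained variance from $O(\sqrt d)$ samples. Kong et al. (2020) use such estimates to find the optimal *value* of a bandit with Gaussian contexts, and Foster et al. (2019) use them for model selection. Our contribution is to run such tests on the contexts that an optimistic agent selects, and to coordinate them across actions.

Lemma 1 is an entropy argument in the spirit of Chang's lemma (Impagliazzo et al., 2014). Keeping a design independent of its noise follows Chu et al. (2011). Regressing only on wide rounds to control misspecification follows Zhang et al. (2023).

## 6 Conclusions

We determined the worst-case cost of hiding a hierarchy from an agent with Gaussian contexts, up to logarithmic factors. It is the cost of checking each action for novelty, and does not grow with the depth of the tree.

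Several questions remain open. ShareUCB needs the context distribution and the noise variance. Its logarithmic factors are large, and we have not evaluated it empirically. Our comparison to $\mathcal{BR}_*(n)$ covers only regular hierarchies, and the lower bound uses categories of very unequal sizes. It would be interesting to find the cost of hiding each individual tree, and to decide whether isotropic priors permit the same rate under arbitrary contexts.

## A Regret Bound Proofs

We use two tail bounds. For a centered Gaussian vector or scalar $Z$, Jensen's inequality gives $\mathbb E\exp(\|Z\|^2/(4\mathbb E\|Z\|^2))\le\sqrt2$. Hence
$$\mathbb P\big(\|Z\|^2>u\,\mathbb E\|Z\|^2\big)\le2e^{-u/4}.\tag{1}$$
By Laurent and Massart (2000, Lemma 1),
$$\mathbb P\big(|\chi^2_R-R|>2\sqrt{RL}+2L\big)\le2e^{-L}.\tag{2}$$

Leaving scale $\epsilon$ takes at least $\epsilon^{-2}$ rounds, so at most $L$ scales occur. There are thus at most $2KL$ batches and $KL$ library models, and we can take union bounds over all of them. In particular, with high probability,
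$$|X_t^\top w|\le\sqrt L\,\|w\|\tag{3}$$
for all $t$ and all $w$ of two kinds: the differences $\theta_a-\theta_b$, and the residuals of any $\theta_a$ after projection on a model that exists before round $t$. Both are determined before $X_t$ is drawn.

The regret in a round is at most $2\|X_t\|\max_a\|\theta_a\|$. By the Cauchy–Schwarz inequality, the failure of a high-probability event adds $O(1)$ to the regret or the Bayes regret. We absorb this into $\Psi$.

### A.1 Proof of Lemma 1

Suppose that $L$ such eigenvectors exist and span $W$. Let $\nu$ have density $f/\bar N\le n$ with respect to $\mathcal N(0,I_d)$. Then $\mathbb E_\nu\|P_WX\|^2\le L/4$. By Jensen's inequality,
$$e^{-3L/8}\le\mathbb E_\nu e^{-\frac32\|P_WX\|^2}\le n\,\mathbb Ee^{-\frac32\|P_WX\|^2}=n2^{-L}.$$
Since $\log2>3/8$, this contradicts the choice of $L$. ∎

### A.2 Proof of Lemma 2

If $d\le L$, then $W=\mathbb R^d$ and the claim is trivial. Let $d>L$. Write $\mathbb E_t$ for the expectation given the history before round $t$. Note that $f_t=0$ when the batch is not open.

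We first bound $\bar V$ from below. Let $p_t=\mathbb E_tf_t(X_t)$ and $\bar N=\sum_tp_t$. The product of the terms $2^{f_t(X_t)}e^{-p_t}$ is a supermartingale. So, except with probability $e^{-L}$, a full batch has $\bar N\ge N\log2-L\ge N/2$.

By Bernstein's inequality, each entry of each simulated summand has error at most $1/(nd)$, except with probability $2e^{-cL^2}$. Hence $\|\hat V-\bar V\|_{\rm op}\le1$. Apply Lemma 1 to the realized function $f=\sum_tf_t$. By Weyl's inequality, the eigenvalues of $\hat V$ on $W^\perp$ are at least $N/8-1$. Since $\hat V\succeq0$,
$$\bar V\succeq(N/8)P_{W^\perp}-2I_d.\tag{4}$$

Next we compare $\bar V$ to the realized design. Fix $w\in E$ with $\|w\|\le3$ and let
$$Z_t=f_t(X_t)\min\{(X_t^\top w)^2/(9L),\,1\}.$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, the product of the terms $\exp(\frac12\mathbb E_tZ_t-Z_t)$ is a supermartingale. Thus $\sum_tZ_t\ge\frac12\sum_t\mathbb E_tZ_t-DL$, except with probability $e^{-DL}$. By (1), $\mathbb E_t((X_t^\top w)^2-9L)_+\le1/n$. Therefore,
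$$\|\mathbf Xw\|^2\ge\tfrac12w^\top\bar Vw-10DL^2 .$$

Take a union bound over a $1/(ndL)$-net of the ball of radius $3$ in $E$. The net has at most $(9ndL)^D\le e^{DL/2}$ points. By (1), we may assume that $\|X_t\|^2\le dL$ for all $t$. Then both quadratic forms have operator norm at most $ndL$, so passing from the net to the ball costs $O(1)$. The claim follows from (4). The failure probabilities sum to at most $e^{-L/8}$. ∎

### A.3 Proof of Lemma 3

We can generate the noise from a separate i.i.d. sequence for each action, scale, and batch type, and another one for all remaining rounds. The rewards of a batch are not read until it is full. So its noise vector $\boldsymbol\xi$ is standard Gaussian conditionally on the batch filling up, on $\mathbf X$, and on the copy of the library. Let $R=\operatorname{rank}\mathbf X\le\min\{d,N\}$ and $w=\theta_a-\phi$.

**(a)** Since $\theta_a$ is feasible, the fit satisfies $\|\mathbf Xw+\boldsymbol\xi\|\le\|\boldsymbol\xi\|$. Hence $\|\mathbf Xw\|^2\le4\|\Pi\boldsymbol\xi\|^2\le C(d+L)$ by (2). Lemma 2 with $E=\mathbb R^d$ yields
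$$\operatorname{dist}(w,W)^2\le CdL^2/N_{\rm fit}\le C\epsilon^2/L^3\le\epsilon^2/L^2 .$$

**(b)** Let $N=N_{\rm test}$. Its definition implies $N\epsilon^2\ge L^4$ and $N\epsilon^2\ge L^2\sqrt R$. We have
$$T(\phi)=\|\mathbf Xw\|^2+2\boldsymbol\xi^\top\mathbf Xw+\big(\|\Pi\boldsymbol\xi\|^2-R\big).$$
As $\phi$ ranges over the candidates in one library model, $w$ has norm at most $3$ and lies in a subspace $E$ of dimension at most $L+1$. This subspace is determined when the batch opens. By (2),
$$2|\boldsymbol\xi^\top\mathbf Xw|\le\tfrac12\|\mathbf Xw\|^2+2\|P_{\mathbf XE}\boldsymbol\xi\|^2\le\tfrac12\|\mathbf Xw\|^2+CL .$$
We apply (2) also to $\|\Pi\boldsymbol\xi\|^2$ and obtain, for all candidates,
$$\big|T(\phi)-\|\mathbf Xw\|^2\big|\le\tfrac12\|\mathbf Xw\|^2+CN\epsilon^2/L .\tag{5}$$
If the test accepts, then $\|\mathbf Xw\|^2\le(1/100+C/L)N\epsilon^2$. By Lemma 2 and $L^3\le N\epsilon^2/L$,
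$$\operatorname{dist}(w,W)^2\le(16/100+C/L)\epsilon^2\le\epsilon^2/4 .$$

**(c)** Let $\phi$ be the projection of $\theta_a$ on the nearby model. Then $\|\phi\|\le2$, and $\|\mathbf Xw\|^2\le4N\epsilon^2/L$ by (3). Now (5) gives $T(\phi)\le CN\epsilon^2/L\le N\epsilon^2/200$. ∎

### A.4 Proof of Lemma 4

Fix an action $a$ and a scale $\epsilon$, and drop the subscript $a$ from its state. Write $\theta_a-\phi=u+e$ with $u\in W$ and $e\perp W$. Then $\|u\|\le3$, and $\|e\|\le\epsilon$ by Lemma 3. The sums below range over the past wide rounds of this action at this scale.

By (2), the vectors $z_t=P_WX_t$ satisfy $\|z_t\|^2\le5L$. Hence
$$\sum_t\log(1+\omega_t^2)=\log\det G\le L\log(1+5nL)\le L^2 .$$
Since $\epsilon^2<\omega_t^2\le5L$, there are at most $2L^2/\epsilon^2$ such rounds and $\sum_t\omega_t^2\le6L^3$. Summing over actions and scales proves the second claim.

For the first claim, note that
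$$G^{-1}F-u=G^{-1}\Big(-u+\sum_tz_t\xi_t+\sum_tz_tX_t^\top e\Big).$$
By Abbasi-Yadkori et al. (2011, Theorem 1), except with probability $e^{-L}$, at all times
$$\Big\|\sum_tz_t\xi_t\Big\|^2_{G^{-1}}\le\log\det G+2L\le4L^2 .$$
Since $G\succeq\sum_tz_tz_t^\top$, (3) and the bound on the number of rounds give
$$\Big\|\sum_tz_tX_t^\top e\Big\|_{G^{-1}}^2\le\sum_t(X_t^\top e)^2\le2L^3 .$$
So, at the current context $x$,
$$|\hat y_a(x)-x^\top\theta_a|\le\big(3+2L+\sqrt{2L^3}\big)\|P_Wx\|_{G^{-1}}+\sqrt L\,\epsilon\le L^2\omega_a(x).\qquad∎$$

### A.5 Proof of Lemma 5

By Lemma 4, for all $a$ and $t$,
$$(\beta_a-1)L^2\omega_a(X_t)\le U_a(X_t)-X_t^\top\theta_a\le(\beta_a+1)L^2\omega_a(X_t).\tag{6}$$
Suppose that $a$ and $b$ both enter fit mode at scale $\epsilon$ and $\|\theta_a-\theta_b\|\le\epsilon/L$. Say that $b$ opens its test at this scale first, and that $a$ opens its test in round $t$. In that round, $a$ is idle, is taken, and has width $\epsilon$.

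If $b$ were still at scale $\epsilon$, then it would not be idle. By (3) and (6),
$$U_b(X_t)\ge X_t^\top\theta_b+4L^2\epsilon>X_t^\top\theta_a+3L^2\epsilon\ge U_a(X_t),$$
so $a$ would not be taken. Therefore, $b$ completed its fit before round $t$. By Lemma 3(a), the library copied by $a$ contains a model within $2\epsilon/L$ of $\theta_a$. By Lemma 3(c), the test of $a$ accepts, which is a contradiction. ∎

### A.6 Proof of Theorem 6

By (6), the regret in round $t$ is at most $6L^2\omega_t$. By Lemma 4 and the Cauchy–Schwarz inequality, the wide rounds contribute at most $CL^4\sqrt{nK}\le CL^4\Psi$.

At scale $\epsilon$, each action uses one narrow round to open its test and at most $N_{\rm test}$ to fill it. By Lemma 5, at most $M_{\rho_\Theta}(\epsilon/L)$ actions enter fit mode. So the number of narrow rounds at this scale is at most
$$3L^4K\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-4}\}+2L^5dM_{\rho_\Theta}(\epsilon/L)\,\epsilon^{-2}.\tag{7}$$
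It is also at most $n$. Bounding a minimum by weighted geometric means gives
$$\epsilon\min\{n,\ K\sqrt d\,\epsilon^{-2},\ K\epsilon^{-4}\}\le\min\{\sqrt{nK}\,d^{1/4},\ n^{3/4}K^{1/4}\}=\Psi.\tag{8}$$
The definition of $\Gamma$, evaluated at $\epsilon/L$, gives
$$\epsilon\min\{n,\ 2L^5dM_{\rho_\Theta}(\epsilon/L)\epsilon^{-2}\}\le2L^4\Gamma(\rho_\Theta).$$
Each of the at most $L$ scales thus contributes at most $CL^6(\Gamma(\rho_\Theta)+\Psi)$. ∎

### A.7 Proof of Corollary 7

By (1), with high probability, $\|\theta_a\|/B\le1$ and $\|\theta_a-\theta_b\|/B\le\rho_{\mathcal T}(a,b)$ for all $a,b$. Since $\Gamma$ is monotone in the pseudometric, Theorem 6 gives the first claim.

Now let the hierarchy be isotropic. Fix $\epsilon$ and let $m=M_{\rho_{\mathcal T}}(\epsilon)$. Since $\min\{n\epsilon,dm/\epsilon\}^2\le n\min\{n\epsilon^2,dm\}$, it suffices to prove
$$\min\{n\epsilon^2,dm\}\le C(\gamma_n+d).$$
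This is trivial for $m=1$. For $m\ge2$, we have $\epsilon<2$.

Match $2\lfloor m/2\rfloor$ of the separated actions into pairs whose connecting paths are edge-disjoint. A matching of minimum total path length has this property. The differences within the pairs are then independent.

For a pair and a coordinate $j$, take both actions $\lceil\epsilon^{-2}\rceil\le5\epsilon^{-2}$ times in context $\sqrt d\,e_j$. The difference of the average rewards has signal variance above $\epsilon^2$ and noise variance at most $2\epsilon^2$. So it carries at least $\frac12\log\frac32$ nats. These experiments are independent, and thus
$$\gamma_n\ge c\min\{d\lfloor m/2\rfloor,\ \lfloor n\epsilon^2/10\rfloor\}.\qquad∎$$

### A.8 Proof of Theorem 8(a)

Scaling by $1/B$ changes $\Lambda$ and the regret by at most a factor $B$, so we work with the scaled hierarchy. Note that $h\le\log_2K\le L$. Set $r_{h+1}=0$ and $K_0=1$. Two actions *separate at depth $k$* if their ancestors first differ there, with $k=h+1$ for actions in the same category.

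**Geometry.** Let $a[j]$ be the ancestor of $a$ at depth $j$ and
$$z_a=\sum_{j=1}^h(\theta_a-\theta_{a[j-1]})/r_j .$$
With high probability, whenever $a$ and $b$ separate at depth $k$,
$$\|\theta_a-\theta_b\|\le2r_k,\qquad\|z_a\|\le2L,\qquad z_a^\top(\theta_a-\theta_b)\ge r_k/2.\tag{9}$$
The first two bounds follow from (2), because the mean squared norms are $2r_k^2$ and at most $h^2$. The third is trivial for $k=h+1$. For $k\le h$, the inner product has mean $\sum_jr_{\max\{j,k\}}^2/r_j\ge r_k$. It is a sum of $d$ i.i.d. products of jointly Gaussian variables. By Bernstein's inequality, it deviates from its mean by at most $Chr_k\sqrt{L/d}\le r_k/2$. We fix any $\Theta$ that satisfies (9) and $\max_a\|\theta_a\|\le1$.

**Groups.** The wide rounds cost $\tilde O(\Psi)$, so consider the narrow rounds at one scale $\epsilon$. Let $k\ge0$ be the smallest integer with $r_{k+1}\le\epsilon/(16L)$. Group the actions by their ancestors at depth $k$. The $K_k$ groups have diameter at most $\epsilon/(8L)$. By (3), the mean rewards in a group differ by at most $\epsilon$ in every round. By (7) and Lemma 4, the number of all rounds with $\omega_t\ge\epsilon/8$ is $\tilde O(Q)$, where
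$$Q=\min\big\{n,\ K\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-4}\}+dK_k\epsilon^{-2}\big\}.$$

**Errors within a group.** If $A_t$ is in the group of the optimal action, then the regret is at most $2\sqrt L\,r_{k+1}$. This is zero when $k=h$. Otherwise $r_{k+1}\le\epsilon$, $K_k\le K_{k+1}$, and (8) give $r_{k+1}Q\le\Psi+\Lambda$.

**Errors across groups.** These require $k\ge1$, and then $r_k>\epsilon/(16L)$. We claim that their expected number is $\tilde O(\min\{1,\epsilon/r_k\}Q+1)$. Each costs at most $6L^2\epsilon$, and by (8),
$$\epsilon\min\{1,\epsilon/r_k\}Q\le\Psi+\min\{n\epsilon,\ dK_k/r_k\}\le\Psi+16L\Lambda .$$
So the claim completes the proof. It is immediate if $r_k\le L^4\epsilon$. Otherwise let $J=\lfloor r_k/(L^4\epsilon)\rfloor\ge1$.

Fix a representative $a_v$ of each group $v$. Let $\eta=7L^2\epsilon$ and
$$\Delta_v(x)=\max_{v'\ne v}x^\top(\theta_{a_{v'}}-\theta_{a_v}),\qquad S_v=\{x:|\Delta_v(x)|\le\eta\}.$$
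An error across groups with $A_t$ in group $v$ implies $X_t\in S_v$.

By (9), adding $y=(5\eta/r_k)z_{a_v}$ to any $x$ lowers $\Delta_v(x)$ by more than $2\eta$. So the sets $S_v+jy$, for $1\le j\le J$, are disjoint and contained in $\{\Delta_v<0\}$. Moreover, $J\|y\|\le70/L\le L^{-1/2}$. When $|x^\top y|\le\sqrt L\|y\|$, these shifts lower the Gaussian density by at most a factor $e^{3/2}<5$. Therefore,
$$\mathbb P(X\in S_v)\le\frac5J\,\mathbb P(\Delta_v(X)<0)+2e^{-L/4}.\tag{10}$$

Let $\mathcal V_t$ be the set of groups that contain an action at scale $\epsilon$ when round $t$ starts. It is independent of $X_t$. Suppose that $\Delta_v(X_t)<0$ for some $v\in\mathcal V_t$. Then such an action in $v$ is within $2\epsilon$ of optimal. By (6), its index exceeds the optimal mean reward by at least $(L^2-2)\epsilon$. The index of $A_t$ exceeds it by at most $6L^2\omega_t$. Hence $\omega_t\ge\epsilon/8$.

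The events $\{\Delta_v(X_t)<0\}$ are disjoint across $v$. Summing (10) over $t$ and $v\in\mathcal V_t$ thus bounds the expected number of errors by $\tilde O(Q/J+1)$, as claimed. ∎

The last statement of Theorem 8 follows from (a) and (b) when $d\ge L^4$. When $d<L^4$, it follows from Corollary 7, because $\Gamma(\rho_{\mathcal T})\le\sqrt{ndK}\le L^2\Psi$.

## B Lower Bound Proofs

### B.1 Proof of Theorem 8(b)

Let $k$ attain the maximum in $\Lambda$. Fix an informed agent and a round $t$. Condition on $\|X_t\|$ and let $\bar X=\sqrt d\,X_t/\|X_t\|$. We measure mean rewards in context $\bar X$. Given $\bar X$, the projected increments $\zeta_i=\bar X^\top(\theta_i-\theta_{\mathsf{pa}(i)})$ are independent, with law $\mathcal N(0,s_j^2)$ at depth $j$.

**Near ties are common at some depth.** Let $\zeta_j^*$ be the projected increment at depth $j$ on the path to the optimal category. By optimality, $\sum_{j\ge k}\zeta_j^*$ is at least the largest sum of increments on a path below the highest-valued node at depth $k-1$. That node has two edge-disjoint paths below it, and their increments are independent of its selection. So
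$$\mathbb E\sum_{j\ge k}\zeta_j^*\ge r_k/\sqrt\pi .$$
Fix $j\ge k$ with $\mathbb E\zeta_j^*\ge r_k/(2L)$. Let $s=s_j\le r_k$ and $g=s/\sqrt L$.

For a node $v$ at depth $j$, let $D_v$ be the best mean reward below $v$ minus the best mean reward elsewhere. Then $D_v=\zeta_v-\tau_v$, where $\tau_v$ is independent of $\zeta_v$. By symmetry, $p=\mathbb P(|D_v|\le g)$ does not depend on $v$. With $\varphi$ the standard normal density,
$$\mathbb E\big[\zeta_v\mathbb 1\{D_v>0\}\big]=s\,\mathbb E\varphi(\tau_v/s),\qquad p\ge\frac{2g}{s}e^{-g^2/(2s^2)}\,\mathbb E\varphi(\tau_v/s).$$
The inequality uses $\varphi(x+u)+\varphi(x-u)\ge2\varphi(x)e^{-u^2/2}$. The first quantity sums over $v$ to $\mathbb E\zeta_j^*$. Therefore,
$$gK_jp\ge r_k/(2L^2),\qquad K_jp\ge1/(2L^{3/2}).\tag{11}$$
In particular, $p\ge e^{-L}$.

**Near ties are spread over the nodes.** Let $q_v=\mathbb P(|D_v|\le g\mid\Theta)$. Then $\mathbb Eq_v^2$ is the probability that the event occurs for two independent contexts. If the cosine of their angle is $\varrho$, then the two families of projected increments have coordinatewise correlation $\varrho$.

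Gaussian hypercontractivity (Nelson, 1973) implies that two such Gaussian vectors both lie in a set of measure $p$ with probability at most $p^{2/(1+|\varrho|)}$. This is at most $p^2e^{2L|\varrho|}$. The even moments of $\varrho$ are bounded by those of $\mathcal N(0,1/d)$, so $\mathbb Ee^{2L|\varrho|}\le2e^{2L^2/d}\le4$. Hence $\mathbb Eq_v^2\le4p^2$.

Call $v$ *explored* if the actions below it were taken more than $d/(Ls^2)$ times before round $t$. Suppose that $t-1\le dK_j/(16Ls^2)$. Then at most $K_j/16$ nodes are explored. Since $\bar X$ is independent of $\Theta$ and the past, the Cauchy–Schwarz inequality gives
$$\sum_v\mathbb P(|D_v|\le g,\ v\text{ explored})\le\sqrt{4p^2K_j}\sqrt{K_j/16}=K_jp/2.\tag{12}$$

**Unexplored near ties cause regret.** Condition on the past, $X_t$, $A_t$, the root parameter, and all increments except that of $v$. The increment of $v$ is then Gaussian with precision $H=(d/s^2)I_d+\sum_\ell X_\ell X_\ell^\top$, where the sum is over the earlier rounds with an action below $v$.

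Except with probability $2ne^{-L/4}$, we have $(\bar X^\top X_\ell)^2\le dL$ for all $\ell<t$. On this event, an unexplored node has $\bar X^\top H\bar X\le2d^2/s^2$. So $D_v$ is conditionally Gaussian with variance
$$\bar X^\top H^{-1}\bar X\ge\|\bar X\|^4/(\bar X^\top H\bar X)\ge s^2/2=g^2L/2 .$$
Within $\sqrt L$ standard deviations of the mean, a shift by $2g$ changes its density by a bounded factor. Thus, conditionally,
$$\mathbb P(|D_v|\le g)\le C\min\{\mathbb P(D_v\ge g),\ \mathbb P(D_v\le-g)\}+2e^{-L/4}.\tag{13}$$

Call $v$ *misjudged* if $A_t$ is below $v$ and $D_v\le-g$, or if $A_t$ is not below $v$ and $D_v\ge g$. By (12) and (13), the expected number of misjudged nodes is at least $cK_jp$, since the error terms are negligible by (11). At most two nodes can be misjudged, and any one of them implies regret at least $g$ in context $\bar X$.

Since $\mathbb E\|X_t\|\ge\sqrt d/2$, (11) shows that the expected regret in round $t$ is at least $cr_k/L^2$. The number of rounds to which this applies is at least $\min\{n,dK_k/r_k^2\}/(16L)$. Hence $\mathcal{BR}_*(n)\ge c\Lambda/L^3$. ∎

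### B.2 Proof of Theorem 9

Let $N=\lceil8n/K\rceil\le9n/K$. For a small constant $c_1>0$, define $\epsilon\le1/2$ by
$$\epsilon^4=\frac{c_1}{L^2N(1+N/d)} .$$
Then $n\epsilon\ge c\Psi/\sqrt L$.

The root has law $\mathcal N(0,I_d/(2d))$ and two categories as children, each with covariance $(\epsilon^2/d)I_d$. One category contains a single action $J$, which is uniform on $\mathcal A$ after the permutation. The other contains all remaining actions. An informed agent needs only one action from each category. So $\mathcal{BR}_*(n)=\tilde O(\sqrt{nd})$ by Corollary 7 with two actions.

Let $\theta$ be the parameter of the large category and $w=\theta_J-\theta\sim\mathcal N(0,2\epsilon^2I_d/d)$. We reveal $\theta$ to the agent and subtract $X_t^\top\theta$ from all rewards. Given $\theta$,
$$w\sim\mathcal N(m,vI_d/d),\qquad m=-\frac{\epsilon^2}{1/2+\epsilon^2}\,\theta,\qquad v\le2\epsilon^2 .$$
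In particular, $\mathbb E\|m\|^2\le2\epsilon^4$.

Let $\mathbb P_a$ be the law of $\theta$ and the history when $J=a$. Let $\mathbb P_0$ be their law when all rewards are pure noise. We stop both histories when action $a$ is taken for the $N$-th time. Let $I_t$ indicate that $a$ is taken in round $t$ of the stopped history.

**Divergence.** The conditional reward laws differ only when $I_t=1$. Under $\mathbb P_a$, that reward has law $\mathcal N(X_t^\top m_t,1+u_t)$, where $0\le u_t\le2\epsilon^2\|X_t\|^2/d$ and
$$m_t=\Big(I_d+\frac vd\sum_{\ell<t}I_\ell X_\ell X_\ell^\top\Big)^{-1}\Big(m+\frac vdS_t\Big),\qquad S_t=\sum_{\ell<t}I_\ell X_\ell Y_\ell .$$
Since $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(\mu,1+u))\le u^2/4+\mu^2/2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0\sum_tI_t\Big(\epsilon^4\|X_t\|^4/d^2+\tfrac12(X_t^\top m_t)^2\Big).$$

For any $Z$ and $\lambda$, we have $I_tZ\le\lambda I_t+(Z-\lambda)_+$. We apply this with thresholds $L^2$, $L$, and $L\|m_t\|^2$ to $\|X_t\|^4/d^2$, $\|X_t\|^2/d$, and $(X_t^\top m_t)^2$, respectively. By (1) and $\sum_tI_t\le N$,
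$$\mathbb E_0\sum_tI_t\|X_t\|^4/d^2\le2L^2N,\qquad\mathbb E_0\sum_tI_t\|X_t\|^2\le2LNd,$$
$$\mathbb E_0\sum_tI_t(X_t^\top m_t)^2\le2LN\,\mathbb E_0\max_t\|m_t\|^2 .$$

Under $\mathbb P_0$, $S_t$ is a martingale. Doob's inequality yields $\mathbb E_0\max_t\|S_t\|^2\le8LNd$. Since $\|m_t\|\le\|m\|+2\epsilon^2\|S_t\|/d$,
$$\mathbb E_0\max_t\|m_t\|^2\le C\epsilon^4(1+LN/d).$$
Altogether, for small enough $c_1$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le CL^2\epsilon^4N(1+N/d)\le1/32 .$$

**Regret.** In any run, at most $K/8$ actions are taken $N$ or more times. So the $\mathbb P_0$-probability that action $a$ reaches $N$ rounds is at most $1/8$ on average over $a$. By Pinsker's inequality, action $J$ is taken fewer than $N\le0.09n$ times with probability at least $3/4$.

A standard normal variable exceeds $1/4$ with probability above $0.4$. By Hoeffding's inequality and $n\ge100$, at least $n/4$ rounds have $X_t^\top w\ge\|w\|/4$, except with probability $0.02$. The Chernoff bound $\mathbb P(\chi_d^2\le ud)\le(eu)^{d/2}$ with $u=1/200$ shows that $\|w\|\ge\epsilon/10$, except with probability $0.12$.

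All three events hold with probability above $1/2$. On them, the agent loses at least $\epsilon/40$ in each of at least $0.16n$ rounds. Therefore, $\mathcal{BR}(n)\ge cn\epsilon\ge c\Psi/\sqrt L$. ∎
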